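# Hereditary Discrepancy Determines the Optimal Constraint Violation in Constrained Online Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online convex optimization with adversarial constraints that need not share a feasible point. Existing guarantees for this problem are stated in terms of path length, and become vacuous even for simple periodic constraints. We replace path length by an arbitrary convex class of comparator sequences. In every fixed dimension, we show that the optimal cumulative constraint violation is the *hereditary discrepancy* of the class, up to polylogarithmic factors. One algorithm attains this violation together with regret within a constant factor of the unconstrained minimax value. It uses only first-order feedback and runs in polynomial time given linear optimization over the class with added linear constraints. The algorithm follows a leader perturbed by Gaussian noise that is correlated across rounds. Results from discrepancy theory thereby become minimax rates. For example, Roth's theorem on arithmetic progressions shows that the optimal violation for mixtures of periodic on/off schedules is $\tilde\Theta(T^{1/4})$.

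## 1 Introduction

In Online Convex Optimization (OCO), a learner repeatedly picks a point $x_t$ of a convex set $\mathcal X\subseteq\mathbb R^d$ and then pays a convex cost $f_t(x_t)$ chosen by an adversary. In Constrained OCO (COCO), the adversary also announces a convex constraint $g_t(x)\le0$ after the action is taken. Over $T$ rounds, the learner wants both small regret and small cumulative constraint violation (CCV).

Much of the COCO literature assumes that one fixed action satisfies all the constraints. Supantha and Sinha (2025) removed this assumption. They bounded the dynamic regret and the CCV in terms of path lengths of feasible sequences, and asked for lower bounds on the two metrics.

Path length, however, can badly misjudge the difficulty of the constraints. If two disjoint feasible sets alternate, every feasible sequence has path length $\Omega(T)$, although the pattern is learned in two rounds. We therefore let the learner specify any convex class $\mathcal U\subseteq\mathcal X^T$ of comparator sequences.

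**Assumption 1 (Class Feasibility).** Some $u\in\mathcal U$ satisfies $g_t(u_t)\le0$ for all $t$.

Constant sequences give the common feasibility assumption, and sequences of bounded path length give the drifting model. Other classes describe seasonal or oscillating environments. We ask which property of $\mathcal U$ determines the optimal CCV, and whether an efficient algorithm can attain it without sacrificing regret.

The answer is easiest to state for $d=1$. Give each round a sign $\sigma_t=\pm1$ and consider how much $\sum_t\sigma_tu_t$ varies over the class. The optimal regret is known to be governed by *random* signs. We show that the optimal violation is governed by the *best* signs on the worst subset of rounds:
$$\mathsf{hd}(\mathcal U)=\max_{S\subseteq[T]}\ \min_{\sigma\in\{\pm1\}^S}\ \max_{u,u'\in\mathcal U}\ \sum_{t\in S}\sigma_t(u_t-u'_t).$$
This is the hereditary discrepancy of $\mathcal U$.

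**Our Contribution**

1. For every convex class, we give a polynomial-time, first-order algorithm with CCV $\tilde O(1+\mathsf{hd}(\mathcal U))$. Up to an additive constant, its regret is within a factor $O(\min\{d,\sqrt{d\log(dT)}\})$ of the minimax regret *without* constraints. For $d=1$ the factor is $1+\varepsilon$ (Theorems 3 and 6).
2. We prove that every algorithm has CCV $\tilde\Omega(\mathsf{hd}(\mathcal U)/\sqrt d)$, even with zero costs, full constraint feedback and unlimited computation (Theorem 6). In fixed dimension, this determines both metrics for every convex class up to logarithms.
3. The logarithmic factor in our basic violation bound (Theorem 3) cannot be improved in general, even if regret $T^{0.99}$ is allowed (Theorem 7).
4. We derive universal dynamic regret bounds for nested families of classes, and near-optimal rates for several classes on which path-length bounds are weak or vacuous (Section 5).

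### 1.1 Related Works

**COCO with Static Regret Guarantees:** Sinha and Vaze (2024) obtained $O(\sqrt T)$ regret and $\tilde O(\sqrt T)$ CCV with an exponential Lyapunov function. Our rule for increasing the noise is modelled on their idea. Sinha and Vaze (2025) lowered the CCV at the price of larger regret. Balasundaram et al. (2026) obtained $O(T^{1/3})$ CCV with $O(\sqrt T)$ regret in the plane. Sarkar and Chakrabartty (2026) obtained $O(\sqrt T)$ for both metrics in fixed dimension by chasing nested bodies.

**Dynamic Regret bounds in OCO:** Path-length bounds are due to Zinkevich (2003) and Zhang et al. (2018). Zhang et al. (2023) and Jacobsen and Orabona (2024) treat a comparator sequence as one point of $\mathbb R^{dT}$, as we do. We control regret by simulating future costs at random, the technique of Cesa-Bianchi and Shamir (2011) and Rakhlin et al. (2012).

**COCO with Dynamic Regret Guarantees:** The closest work is Supantha and Sinha (2025). Abdullah et al. (2026) extend its first-order bounds to memory and predictions. They also treat known path length, following Lekeufack and Jordan (2024). Table 1 compares the results. These earlier dynamic bounds are dimension-free, and their algorithms are much cheaper than ours.

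| Reference | Comparators | Regret | CCV |
|---|---|---|---|
| Sinha and Vaze (2024) | constant | $\sqrt T$ | $\sqrt T$ |
| Balasundaram et al. (2026) | constant, $d=2$ | $\sqrt T$ | $T^{1/3}$ |
| Supantha and Sinha (2025), first algorithm | all | $\sqrt{T(1+P_u)}$ | $\sqrt{T(1+\mathcal P^\star)}$ |
| Supantha and Sinha (2025), second algorithm | all | $(1+P_u)\sqrt T$ | $T^{3/4}+\sqrt{T(1+\mathbb P^\star)}$ |
| Abdullah et al. (2026) | $P_u\le B$, with $\mathbb P^\star\le B$ | $\sqrt{TB}$ | $\sqrt{TB}$ |
| **This paper (Corollary 8)** | $P_u\le B$ | $\sqrt{T(1+P_u)}$ | $B+\mathbb P^\star$ |
| **This paper (Theorem 6)** | any convex $\mathcal U$ | $1+\mathsf R(\mathcal U)$ | $1+\mathsf{hd}(\mathcal U)$ |
| **Lower bound (Theorem 6)** | any convex $\mathcal U$ | $\mathsf R(\mathcal U)$ | $\mathsf{hd}(\mathcal U)$ |

*Table 1: Bounds for fixed $d$, omitting logarithms. $P_u$ is the comparator's path length, $\mathcal P^\star$ that of the constrained minimizers, and $\mathbb P^\star$ the least feasible path length. $B\ge2$ is a parameter, and $\mathsf R$ is defined in Section 2.*

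**Convex Body Chasing:** Bubeck et al. (2020) charge the movement of the Steiner point to the decrease in mean width, and Sellke (2020) extends this to non-nested requests. Our Lemma 1 adapts their argument to the space of whole trajectories, with a noise distribution designed for the class.

**Discrepancy Theory:** Building on Banaszczyk (1993, 1998), Dadush et al. (2018) showed that hereditary discrepancy in any norm is approximated by a volume bound and by a Gaussian convex program. That theorem is the geometric input to our result. We turn a solution of their program into an online algorithm, and the volume bound into an adversary. Correlated Gaussian noise plays a related role in differential privacy (Nikolov et al., 2013).

## 2 Problem Statement and Performance Metrics

The decision set $\mathcal X\subseteq\mathbb R^d$ is compact and convex, with Euclidean diameter at most $1$. The horizon is $T\ge2$. On round $t$ the learner plays $x_t\in\mathcal X$. The adversary then chooses convex functions $f_t,g_t$, with subgradients of norm at most $1$ and a nonempty feasible set $\{g_t\le0\}$. For diameter $D$ and Lipschitz constant $G$, rescale and multiply the bounds by $GD$.

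We write $n=dT$ and view a sequence as a vector in $\mathbb R^n$ with $T$ blocks. The support function of a compact set $K$ is $h_K(y)=\max_{u\in K}\langle y,u\rangle$. The letters $c,C$ denote positive absolute constants.

**Definition (Comparator Class).** A comparator class is a nonempty compact convex set $\mathcal U\subseteq\mathcal X^T$. A sequence $u$ is *feasible* if $g_t(u_t)\le0$ for all $t$. Its path length is $P_u=\sum_{t\ge2}\|u_t-u_{t-1}\|$.

**Definition (Dynamic Regret and CCV).**
$$\mathrm{Regret}(u)=\sum_{t=1}^T\big(f_t(x_t)-f_t(u_t)\big),\qquad \mathrm{CCV}=\sum_{t=1}^T\big(g_t(x_t)\big)^+.$$
We write $Q^\star(\mathcal U)$ for the minimax expected CCV under Assumption 1 when all costs are zero. The infimum is over all measurable, possibly randomized algorithms that observe each $g_t$ in full.

**Definition (Rademacher Complexity).** Let $\theta_1,\dots,\theta_T$ be independent and uniform on the unit sphere of $\mathbb R^d$. Then $\mathsf R(\mathcal U)=\mathbb E\,h_{\mathcal U}(\theta_1,\dots,\theta_T)$.

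**Definition (Hereditary Discrepancy).** A *frame* is an orthonormal set $F=\{v_1,\dots,v_k\}\subset\mathbb R^n$ in which each vector is supported on one block. We set
$$\mathsf{hd}(\mathcal U)=\sup_F\ \min_{\sigma\in\{\pm1\}^k}h_{\mathcal U-\mathcal U}\Big(\sum_i\sigma_iv_i\Big).$$

For $d=1$ this is the formula in the introduction. Suppose $\mathcal U$ is the convex hull of the indicator vectors of a set system that contains the empty set. Then $\mathsf{hd}(\mathcal U)$ lies between the classical hereditary discrepancy of the system and twice that number.

**Definition (Correlated Width).** Let $\mathcal A$ be the set of positive definite $n\times n$ matrices whose diagonal blocks all equal $I_d$. We set
$$\mathsf w_A(\mathcal U)=\mathbb E_{\xi\sim N(0,A^{-1})}\,h_{\mathcal U}(\xi),\qquad \mathsf w(\mathcal U)=\inf_{A\in\mathcal A}\mathsf w_A(\mathcal U).$$

The condition $A\in\mathcal A$ says that each block of $\xi$ has identity covariance *given all the other blocks*. This makes the action of each round stable. Subject to it, we choose correlations that make the noise nearly cancel against every comparator.

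## 3 A COCO Algorithm with First-order Feedback

The algorithm maintains the set $\mathcal U_t$ of comparators that satisfy the linearized constraints seen so far. It plays the expected action of a perturbed leader from this set. Each violation increases the noise level.

Let $b$ be uniform in the unit ball of $\mathbb R^d$, and let $b,\xi,\theta_1,\dots,\theta_T$ be independent. All expectations in this section are over these variables, with the history held fixed. Put
$$r_d=\min\{d,\sqrt{2d\ln(4dT)}\},\qquad \kappa=2\sqrt{\ln(2T)}.$$

---
**Algorithm 1: Perturbed Leader with Correlated Noise**

**Parameters:** $A\in\mathcal A$; $\ W\ge\max\{1,\mathsf w_A(\mathcal U)\}$; $\ \varepsilon\in[1/T,1]$; $\ r=(1+\varepsilon)r_d$; $\ \eta=\varepsilon/(8\kappa W)$.

**Initialize:** $\mathcal U_1=\mathcal U$ and $\lambda_1=1/W$.

**For** $t=1,\dots,T$:

1. Define $Z_t(y)=(-\ell_1,\dots,-\ell_{t-1},\,y,\,r\theta_{t+1},\dots,r\theta_T)$. With $\xi\sim N(0,A^{-1})$, let
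$$u^\star=\arg\max_{u\in\mathcal U_t}\langle\lambda_t\xi+Z_t(rb),u\rangle,\qquad \bar x_t=\mathbb E\,u^\star_t.$$
2. Play any $x_t\in\mathcal X$ with $\|x_t-\bar x_t\|\le1/T$.
3. Observe $\ell_t\in\partial f_t(x_t)$, $g_t(x_t)$ and $a_t\in\partial g_t(x_t)$. Let $c_t(x)=g_t(x_t)+\langle a_t,x-x_t\rangle$.
4. Set $\mathcal U_{t+1}=\{u\in\mathcal U_t:c_t(u_t)\le0\}$.
5. Set $q_t=(g_t(x_t)-2/T)^+$ and $\lambda_{t+1}=\lambda_t(1+\eta q_t)$.

---

Since $c_t\le g_t$, feasible comparators are never removed. Under Assumption 1, every $\mathcal U_t$ is therefore nonempty. Since $\xi$ has a density, the maximizer is almost surely unique and equals the gradient of $h_{\mathcal U_t}$.

Fix a round $t$ and define two functions on $\mathbb R^d$:
$$\phi(y)=\mathbb E\,h_{\mathcal U_t}(\lambda_t\xi+Z_t(y)),\qquad \tilde\phi(y)=\mathbb E\,h_{\mathcal U_{t+1}}(\lambda_t\xi+Z_t(y)).$$
Both are convex and smooth, and their gradients lie in $\mathcal X$. Moreover, $\tilde\phi\le\phi$ and $\bar x_t=\mathbb E\nabla\phi(rb)$. We measure the effect of the new constraint by
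$$\delta_t=\mathbb E\big[\phi(rb)-\tilde\phi(rb)\big]\ge0.$$
The first lemma shows that a violation makes $\delta_t$ large.

**Lemma 1.** $\delta_t\ge\lambda_tq_t/\kappa$.

*Proof.* Let $\psi:\mathbb R\to[0,\infty)$ be $1$-Lipschitz, and let $\gamma$ be standard normal with density $\varphi$. Split the density as $\varphi=(\varphi-\varphi(\kappa))^++\min\{\varphi,\varphi(\kappa)\}$. Integrating by parts against the first term gives
$$\mathbb E\psi'(\gamma)\le\int_{-\kappa}^{\kappa}s\,\psi(s)\varphi(s)\,ds+\int_{\mathbb R}\sqrt{\varphi(s)\varphi(\kappa)}\,ds\le\kappa\,\mathbb E\psi(\gamma)+\frac1T.\tag{1}$$
Here the second integral equals $\sqrt2e^{-\kappa^2/4}\le1/T$.

The point $\tilde x=\mathbb E\nabla\tilde\phi(rb)$ is an average of $t$-th blocks of members of $\mathcal U_{t+1}$, so $c_t(\tilde x)\le0$. Hence, for some unit vector $e\in\mathbb R^d$,
$$g_t(x_t)=c_t(x_t)\le\|x_t-\tilde x\|\le\langle e,\bar x_t-\tilde x\rangle+1/T.\tag{2}$$

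Let $v\in\mathbb R^n$ equal $e$ on block $t$ and zero elsewhere. Put $\gamma=v^\top A\xi$ and $\xi'=\xi-\gamma v$. Then $\operatorname{Var}\gamma=v^\top Av=1$ and $\mathbb E[\gamma\xi]=v$. Thus $\gamma$ is standard normal and independent of $\xi'$.

Condition on $\xi'$ and $Z_t(rb)$, and define
$$\psi(s)=\lambda_t^{-1}\,(h_{\mathcal U_t}-h_{\mathcal U_{t+1}})\big(\lambda_tsv+\lambda_t\xi'+Z_t(rb)\big).$$
This function is nonnegative. It is $1$-Lipschitz because the slopes of both support functions along $v$ lie in the interval $\langle e,\mathcal X\rangle$, which has length at most $1$. Averaging (1) over the conditioning gives
$$\langle e,\bar x_t-\tilde x\rangle\le\kappa\delta_t/\lambda_t+1/T.$$
Together with (2), this proves the claim. ∎

The second lemma shows that replacing the simulated cost by the real one pays for the learner's cost, with a fraction of $\delta_t$ left over.

**Lemma 2.** $\langle\ell_t,\bar x_t\rangle+\tilde\phi(-\ell_t)\le\mathbb E\phi(r\theta_t)-\frac\varepsilon4\delta_t+\frac1T.$

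*Proof.* Write $\theta=\theta_t$. By the divergence theorem, $\bar x_t=\frac dr\,\mathbb E[\phi(r\theta)\theta]$. The weight $p=1-\frac dr\langle\ell_t,\theta\rangle$ satisfies $\mathbb Ep=1$ and $\mathbb E[p\,r\theta]=-\ell_t$.

Let $l$ be the affine function tangent to $\tilde\phi$ at $-\ell_t$, and put $\Delta=\phi-l$. Then $\Delta$ is convex and $1$-Lipschitz, and $\Delta\ge\phi-\tilde\phi\ge0$. Since $\mathbb E[p\,l(r\theta)]=\tilde\phi(-\ell_t)$, we have
$$\mathbb E\phi(r\theta)-\langle\ell_t,\bar x_t\rangle-\tilde\phi(-\ell_t)=\mathbb E[p\,\Delta(r\theta)].\tag{3}$$
Let $m=\mathbb E\Delta(r\theta)$. The function $s\mapsto\mathbb E\Delta(s\theta)$ is even and convex, hence nondecreasing for $s\geq0$. It follows that $m\ge\mathbb E\Delta(rb)\ge\delta_t$.

Put $\alpha=\varepsilon/(1+\varepsilon)\ge\varepsilon/2$ and $\beta=\mathbb E(\alpha-p)^+$. The event $p<\alpha$ is the event $\langle\ell_t,\theta\rangle>r_d/d$. It is empty if $r_d=d$. Otherwise, the spherical cap bound (Ball, 1997, Lemma 2.2) shows that its probability is at most $e^{-r_d^2/(2d)}=1/(4dT)$. Since $(\alpha-p)^+\le d/r$, in both cases $\beta\le1/(4rT)\le\varepsilon/4$.

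Finally, $0\le\Delta(r\theta)\le m+2r$. The right side of (3) is therefore at least
$$\alpha m-\beta(m+2r)\ge\frac\varepsilon4\delta_t-\frac1T.\qquad∎$$

We can now state the main result of this section.

**Theorem 3 (Dynamic Regret and CCV for Algorithm 1).** Under Assumption 1, for every feasible $u\in\mathcal U$,
$$\mathrm{Regret}(u)\le(1+\varepsilon)\,r_d\,\mathsf R(\mathcal U)+3,\qquad \mathrm{CCV}\le\frac{33\,W}{\varepsilon}\ln^{3/2}(7dT).$$

*Proof.* For $1\le t\le T+1$, define the potential
$$\Psi_t=\mathbb E\,h_{\mathcal U_t}\big(\lambda_t\xi+(-\ell_1,\dots,-\ell_{t-1},r\theta_t,\dots,r\theta_T)\big).$$
On round $t$ we have $\Psi_t=\mathbb E\phi(r\theta_t)$. Support functions are sublinear and $\mathbb Eh_{\mathcal U_{t+1}}(\xi)\le W$, so
$$\Psi_{t+1}\le\tilde\phi(-\ell_t)+W(\lambda_{t+1}-\lambda_t).$$
Lemma 1 and the choice of $\eta$ give $\frac\varepsilon4\delta_t\ge2W(\lambda_{t+1}-\lambda_t)$. Substituting both bounds into Lemma 2 and using $\|x_t-\bar x_t\|\le1/T$, we obtain
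$$\langle\ell_t,x_t\rangle+\Psi_{t+1}+W\lambda_{t+1}\le\Psi_t+W\lambda_t+2/T.$$

Sublinearity also gives $\Psi_1\le1+r\mathsf R(\mathcal U)$. Since $u\in\mathcal U_{T+1}$ and $\mathbb E\xi=0$, we have $\Psi_{T+1}\ge-\sum_t\langle\ell_t,u_t\rangle$. Summing over $t$ yields the regret decomposition inequality
$$\sum_{t=1}^T\langle\ell_t,x_t-u_t\rangle+\prod_{t=1}^T(1+\eta q_t)\le r\mathsf R(\mathcal U)+4.\tag{4}$$

**Bounding CCV:** The sum in (4) is at least $-T$, and $r\mathsf R(\mathcal U)\le2dT$. So the product is at most $7dT$. Since $\eta q_t\le1$, we have $\ln(1+\eta q_t)\ge\eta q_t/2$. Therefore
$$\mathrm{CCV}\le2+\sum_tq_t\le2+\frac{16\kappa W}{\varepsilon}\ln(7dT)\le\frac{33W}{\varepsilon}\ln^{3/2}(7dT).$$

**Bounding Regret:** The product in (4) is at least $1$. By convexity of the costs, the sum is at least $\mathrm{Regret}(u)$. ∎

**Computational aspects:** Suppose we can maximize a linear function over $\mathcal U$ intersected with at most $T$ halfspaces. This is a convex program, and for every class in Corollary 9 it is a linear program of polynomial size.

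Fix a failure probability $\nu$. Let $x_t$ be the average of $\lceil T^3/\nu\rceil$ fresh samples of $u_t^\star$. By Chebyshev's inequality, step 2 then succeeds on all rounds with probability at least $1-\nu$, even against an adaptive adversary. Appendix A.3 shows how to compute $A$ and $W\le2\mathsf w(\mathcal U)+3$ before the first round. In total, the algorithm uses $\mathrm{poly}(d,T,1/\nu)$ oracle calls and arithmetic operations.

## 4 Lower Bounds and Optimality

### 4.1 Preliminaries: Volume, Discrepancy and Correlated Width

For a frame $F=\{v_1,\dots,v_k\}$, let $\Pi_Fu=(\langle v_i,u\rangle)_{i\le k}$. Define
$$\mathsf v(\mathcal U)=\sup_{F\ne\emptyset}\ k\cdot\mathrm{vol}_k(\Pi_F\,\mathcal U)^{1/k}.$$
The following is a form of the theorems of Banaszczyk (1993, 1998) and Dadush et al. (2018). We need it for orthonormal frames and non-symmetric classes, so Appendix A.1 gives a proof along their lines.

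**Theorem 4.** For every comparator class,
$$\frac{\mathsf v(\mathcal U)}{2\pi e}\le\mathsf{hd}(\mathcal U)\le20\,\mathsf w(\mathcal U)\le C\ln^{5/2}(en)\,\mathsf v(\mathcal U).$$

### 4.2 The Minimax Regret and CCV

The next lemma converts volume into unavoidable violation. Its regret statement is standard.

**Lemma 5.** We have $Q^\star(\mathcal U)\ge\mathsf v(\mathcal U)/(2e\sqrt d)$. Moreover, every algorithm has worst-case expected regret at least $\mathsf R(\mathcal U)$ against $\mathcal U$, even when $g_t\equiv0$.

*Proof.* For the regret, take $f_t(x)=-\langle\theta_t,x\rangle$. The learner's expected cost is $0$, and that of the best comparator is $-\mathsf R(\mathcal U)$.

For the violation, fix a frame $F$ in which $v_i$ equals $e_i\in\mathbb R^d$ on block $t_i$. For $y\in\Pi_F\mathcal U$, consider the constraints
$$g_t(x)=\Big(\sum_{i:\,t_i=t}(y_i-\langle e_i,x\rangle)^2\Big)^{1/2}.$$
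They are convex and $1$-Lipschitz, and any $u\in\mathcal U$ with $\Pi_Fu=y$ is feasible.

Suppose an algorithm has expected CCV at most $Q$ on all these inputs. By Jensen's inequality, we may replace its actions by their means. Then $x_t$ is a function of $(y_i)_{t_i<t}$, which we extend by zero where it is undefined.

The map $y\mapsto z$ given by $z_i=y_i-\langle e_i,x_{t_i}\rangle$ shifts each coordinate by a function of earlier coordinates. By Fubini's theorem, it is a volume-preserving bijection of $\mathbb R^k$. For $y\in\Pi_F\mathcal U$,
$$\|z\|_1\le\sqrt d\,\sum_tg_t(x_t)\le\sqrt d\,Q.$$
Comparing with the volume of the $\ell_1$ ball gives
$$\mathrm{vol}_k(\Pi_F\mathcal U)\le\frac{(2\sqrt d\,Q)^k}{k!}\le\Big(\frac{2e\sqrt d\,Q}{k}\Big)^k.\qquad∎$$

Combining Theorem 3, Theorem 4 and Lemma 5 gives our main theorem.

**Theorem 6 (Optimal Regret and CCV for Every Convex Class).** Let $\mathcal U$ be any comparator class, and run Algorithm 1 with $W\le2\mathsf w(\mathcal U)+3$. Under Assumption 1, for every feasible $u\in\mathcal U$,
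$$\mathrm{Regret}(u)\le(1+\varepsilon)\,r_d\,\mathsf R(\mathcal U)+3,$$
$$\mathrm{CCV}\le\frac{C\ln^4(edT)}{\varepsilon}\Big(1+\min\big\{\mathsf{hd}(\mathcal U),\ \sqrt d\,Q^\star(\mathcal U)\big\}\Big).$$
Conversely, every algorithm has worst-case expected regret at least $\mathsf R(\mathcal U)$, and worst-case expected CCV at least
$$Q^\star(\mathcal U)\ge\frac{c\,\mathsf{hd}(\mathcal U)}{\sqrt d\,\ln^{5/2}(edT)}.$$

**Remark (Dimension).** The factor $\sqrt d$ between $\mathsf{hd}$ and $Q^\star$ can occur. If $\mathcal X$ is a ball of diameter $1$ and $\mathcal U=\mathcal X^T$, then $\mathsf{hd}=\sqrt d\,T$ and $Q^\star\le T$.

**Remark (Convexity).** The lower bound needs a convex class. For a finite class in $\{0,1\}^T$, play the average of the surviving comparators. Each violation is at most the fraction of comparators removed, so the CCV is at most $\ln|\mathcal U|$, whatever the discrepancy.

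Theorem 3 exceeds the correlated width by a factor $\ln^{3/2}T$. This factor is tight, as we prove in Appendix A.2.

**Theorem 7 (The Logarithmic Factor is Necessary).** Fix $a\in(0,1)$. For all large $T$, there is a comparator class $\mathcal U\subseteq[0,1]^T$ with $\mathsf w(\mathcal U)\le2\sqrt{\ln(T+1)}$ and the following property. Any algorithm that guarantees expected regret at most $T^{1-a}$ against the feasible members of $\mathcal U$ has expected CCV at least $ca^2\ln^2T$ on some input satisfying Assumption 1.

## 5 Universal Dynamic Regret and Explicit Rates

We next remove Assumption 1 and let the regret adapt to the comparator. Let $\mathcal U^1\subseteq\dots\subseteq\mathcal U^J=\mathcal X^T$ be comparator classes, such as the sublevel sets of a convex measure of regularity. Let $j^\star$ be the least index whose class contains a feasible sequence. The learner does not know $j^\star$.

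**Corollary 8 (Universal Dynamic Regret).** For every $m\le J$, there is a first-order algorithm such that, for all $j\le m$ and all feasible $u\in\mathcal U^j$,
$$\mathrm{Regret}(u)\le2r_d\,\mathsf R(\mathcal U^j)+\sqrt{T\ln m}+3.$$
On every input, it also satisfies
$$\mathrm{CCV}\le C\ln^4(edT)\sum_{j\le\max(m,j^\star)}\big(1+\mathsf{hd}(\mathcal U^j)\big).$$

*Proof.* Run one copy of Algorithm 1 for each class, with $\varepsilon=1$. Give every copy the linear cost $\langle\ell_t,\cdot\rangle$ and the affine constraint $c_t$, both computed at the point actually played.

Call a copy *live* while its comparator set is nonempty. Copies $j\ge j^\star$ are always live. A copy that is no longer live repeats the proposal of the live copy of least index. Play the Hedge average of the first $m$ proposals.

The linear losses of each round lie in an interval of length $1$. So Hedge adds at most $\sqrt{T\ln m}$ to the regret bound of Theorem 3.

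Since $c_t$ is affine, $g_t(x_t)^+$ is at most the sum of the violations of the live copies with index at most $\max(m,j^\star)$. Theorem 6 bounds the total violation of a copy that stays live. If a copy's set is emptied on round $s$, apply Theorem 6 to the first $s-1$ rounds padded with zero functions. Round $s$ adds at most $1$. ∎

**Comparison with path-length bounds:** Any sequence of unit vectors in $\mathbb R^d$ can be signed so that all partial sums have norm at most $2d$ (Bárány and Grinberg, 1981). Summation by parts then gives $\mathsf{hd}\le2d(1+2P)$ for the class $\{P_u\le P\}$. Also, $\mathsf R=O(\sqrt{T(1+P)})$ for this class, by Lemma 5 and the regret bound of tuned gradient descent (Zinkevich, 2003).

Apply Corollary 8 with $\mathcal U^j=\{P_u\le2^j\}$ and $m=\lceil\log_2B\rceil$, where $2\le B\le T$. For fixed $d$ and all feasible $u$ with $P_u\le B$,
$$\mathrm{Regret}(u)=O\big(\sqrt{T(1+P_u)}+\sqrt{T\log\log T}\big),\qquad \mathrm{CCV}=\tilde O(B+\mathbb P^\star).$$
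Take $B=\sqrt T$ and use the trivial regret bound $T$ for longer paths. This recovers the regret guarantee of the second algorithm of Supantha and Sinha (2025). The CCV improves from $\tilde O(T^{3/4}+\sqrt{T(1+\mathbb P^\star)})$ to $\tilde O(\sqrt T+\mathbb P^\star)$.

**Corollary 9 (Rates Beyond Path Length).** Let $\mathcal X=[0,1]$. For each class below, the listed rates are minimax optimal up to logarithmic factors, and are attained simultaneously in polynomial time. A *mixture* of sets is a convex combination of their indicator vectors and the zero vector.

| Class | Regret | CCV |
|---|---|---|
| (a) Seasonal drift: $\sum_{t>\tau}\lvert u_t-u_{t-\tau}\rvert\le P$, where $\tau+P\le T$ | $\sqrt{T(\tau+P)}$ | $\tau+P$ |
| (b) Mixtures of rectangles (interval of days) × (interval of hours), with the rounds arranged in a table | $\sqrt T$ | $1$ |
| (c) Mixtures of arithmetic progressions in $[T]$, with any start, end and period | $\sqrt T$ | $T^{1/4}$ |
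| (d) The convex hull of $\frac12\pm\frac12\cos\frac{2\pi jt}T$ and $\frac12\pm\frac12\sin\frac{2\pi jt}T$, for $0\le j<T$ | $\sqrt T$ | $\sqrt T$ |

*Proof.* By Theorems 4 and 6, it suffices to estimate $\mathsf R$ and either $\mathsf{hd}$ or $\mathsf w$.

(a) Neither $\mathsf R$ nor $\mathsf{hd}$ depends on the order of the rounds. Listing the rounds by residue modulo $\tau$ makes every path length at most $\tau+P$. This gives the upper bounds.

Conversely, cut each residue class into $\lfloor1+P/\tau\rfloor$ nearly equal consecutive pieces. There are $k\ge(\tau+P)/2$ pieces, and every sequence that is constant on each piece belongs to the class. Hence $\mathsf{hd}\ge k$, and $\mathsf R\ge c\sqrt{kT}$ by Khintchine's inequality.

The other three classes have polynomially many vertices and contain all constant sequences. So $c\sqrt T\le\mathsf R\le C\sqrt{T\ln T}$ for each of them.

For (b) and (c) we construct the noise explicitly. Given $N$ partitions of $[T]$, let
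$$A=\frac12I+\frac1{2N}\sum_{\text{partitions}}\ \sum_{\text{parts }S}\mathbf 1_S\mathbf 1_S^\top\ \in\mathcal A.\tag{5}$$
Since $A\succeq\frac1{2N}\mathbf 1_S\mathbf 1_S^\top$, every part $S$ satisfies $\operatorname{Var}\langle\xi,\mathbf 1_S\rangle\le2N$. Since $A\succeq I/2$, every set $S$ satisfies $\operatorname{Var}\langle\xi,\mathbf 1_S\rangle\le2|S|$.

(b) Use the $O(\log^2T)$ partitions into dyadic boxes of a given shape. Each rectangle is a disjoint union of $O(\log^2T)$ boxes. By the Gaussian maximal inequality, $\mathsf w$ is polylogarithmic.

(c) Following Beck (1981), for each period $q\le\sqrt T$ and each dyadic length, cut the residue classes modulo $q$ into consecutive pieces of that length. This gives $N=O(\sqrt T\log T)$ partitions. A progression with period at most $\sqrt T$ is a disjoint union of $O(\log T)$ parts. Any other progression has at most $\sqrt T+1$ elements. Hence $\mathsf w=\tilde O(T^{1/4})$.

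Roth (1964) proved that every signing of $[T]$ has imbalance at least $cT^{1/4}$ on some progression. Thus $\mathsf{hd}\ge cT^{1/4}$.

(d) The choice $A=I$ gives $\mathsf w\le C\sqrt{T\ln T}$. By Parseval's identity, every sign vector has a discrete Fourier coefficient of modulus at least $\sqrt T$. Thus $\mathsf{hd}\ge\sqrt{T/2}$. ∎

## 6 Conclusion

For convex comparator classes in fixed dimension, regret is governed by the discrepancy of random signs, and constraint violation by hereditary discrepancy. A single polynomial-time algorithm attains both bounds from first-order feedback.

Three questions remain. Our approximation factors grow as $\tilde O(\sqrt d)$, and we do not know whether an efficient algorithm can avoid this for all classes. The worst-case ratio between the optimal CCV at near-optimal regret and $1+\mathsf{hd}$ is determined only up to a power of $\log T$. Finally, our running time is a large polynomial, and structured noise such as (5) may allow much faster implementations.

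## A Appendix

### A.1 Proof of Theorem 4

We use four classical results.

- **Blaschke–Santaló.** A symmetric convex body $K\subset\mathbb R^k$ satisfies $\mathrm{vol}(K)\,\mathrm{vol}(K^\circ)\le(2\pi e/k)^k$.
- **Rogers and Shephard (1957).** A compact convex set $K\subset\mathbb R^k$ satisfies $\mathrm{vol}(K-K)\le4^k\,\mathrm{vol}(K)$.
- **Banaszczyk (1998).** If a symmetric convex body $K$ has standard Gaussian measure at least $1/2$, then any vectors of Euclidean norm at most $1$ have a signed sum in $5K$.
- **Pisier (1989, Chapter 2).** For any norm on $\mathbb R^n$, a standard Gaussian vector $\gamma$, and a measurable map $U$ with $\|U(\gamma)\|\le1$, we have $\mathbb E\big\|\mathbb E[U(\gamma)\gamma^\top]\gamma\big\|\le C\ln(en)$.

For $\rho>0$, let $L=\mathcal U-\mathcal U+\rho B_2^n$, where $B_2^n$ is the Euclidean unit ball. This is a symmetric convex body.

**First inequality.** Fix a frame for which $K=\Pi_F(\mathcal U-\mathcal U)$ has positive volume. Following Lovász et al. (1986), round a dyadic point of $\mathbb R^k$ one binary digit at a time, starting with the least significant. At digit $j$, move the coordinates whose digit is $1$ by $\pm2^{-j}$, using the best signs for that subframe. The total displacement has $h_K$-norm at most $\mathsf{hd}$.

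Hence the integer translates of $\mathsf{hd}\cdot K^\circ$ cover $\mathbb R^k$, and $\mathsf{hd}^k\,\mathrm{vol}(K^\circ)\ge1$. By Blaschke–Santaló,
$$\mathrm{vol}(\Pi_F\mathcal U)\le\mathrm{vol}(K)\le(2\pi e\,\mathsf{hd}/k)^k.$$

**Second inequality.** Fix $A\in\mathcal A$ and a frame. The vectors $A^{1/2}v_i$ have unit length. By Markov's inequality, the body $\{z:h_L(A^{-1/2}z)\le2\mathsf w_A(L)\}$ has Gaussian measure at least $1/2$. Banaszczyk's theorem gives signs with $h_L(\sum_i\sigma_iv_i)\le10\,\mathsf w_A(L)$. As $\rho\to0$, the right side tends to $20\,\mathsf w_A(\mathcal U)$.

**Third inequality.** The set $\mathcal A$ is bounded, and $\mathsf w_A(L)\ge\rho\,\mathbb E\|\xi\|$ tends to infinity as $A$ becomes singular. So $\mathsf w_A(L)$ has a minimizer $A\in\mathcal A$. Let $w\ge\mathsf w(\mathcal U)$ be the minimum value, and put
$$\Sigma=A^{-1},\qquad U=\nabla h_L(\xi)\in L,\qquad H=\nabla_z^2\,\mathbb E\,h_L(z+\xi)\big|_{z=0}\succeq0.$$
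Gaussian integration by parts gives $\mathbb E[U\xi^\top]=H\Sigma$. By the heat equation, the derivative of $\mathbb Eh_L(\xi)$ with respect to $\Sigma$ is $H/2$. Therefore
$$\nabla_A\,\mathsf w_A(L)=-\tfrac12\Sigma H\Sigma=-\tfrac12\Sigma\,\mathbb E[U\xi^\top].\tag{6}$$

The off-diagonal blocks of $A$ can be perturbed freely. By optimality, $\Lambda:=\Sigma H\Sigma\succeq0$ is block diagonal. Choose an orthonormal basis in each block that makes $\Lambda$ diagonal. Since $H=A\Lambda A$ and the diagonal blocks of $A$ are identities,
$$w=\mathbb E\langle U,\xi\rangle=\operatorname{tr}(H\Sigma)=\operatorname{tr}(A\Lambda)=\operatorname{tr}\Lambda.$$

Consider the Gaussian vector $\zeta=H\xi$. Its covariance is $\Gamma=A\Lambda A\Lambda A$. Writing $\xi=\Sigma^{1/2}\gamma$, we have $\zeta=\mathbb E[U\gamma^\top]\gamma$. Apply Pisier's theorem to the norm with unit ball $L$. By Markov's inequality,
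$$\Pr\big(\zeta\in C\ln(en)\,L\big)\ge1/2.\tag{7}$$

Let $M=\Lambda^{1/2}A\Lambda^{1/2}$, with eigenvalues $\mu_1\ge\dots\ge\mu_n\ge0$. Then $\Lambda^{1/2}\Gamma\Lambda^{1/2}=M^3$ and $\sum_i\mu_i=w$. Since $\sum_{k\le n}1/k\le\ln(en)$, some $k$ satisfies $\mu_k\ge w/(k\ln(en))$.

The $k$-th elementary symmetric function of the eigenvalues of $M^3$ is the sum of its principal $k\times k$ minors. Hence
$$\mu_k^{3k}\le\sum_{|S|=k}\det(\Gamma_{SS})\prod_{i\in S}\Lambda_{ii}\le\frac{w^k}{k!}\max_{|S|=k}\det(\Gamma_{SS}).$$
Using $k!\ge(k/e)^k$, we find a set $S$ of size $k$ with
$$\det(\Gamma_{SS})^{1/(2k)}\ge\frac{w}{\sqrt e\,k\,\ln^{3/2}(en)}.$$

The basis vectors indexed by $S$ form a frame $F$. The density of $\Pi_F\zeta$ is at most $\det(\Gamma_{SS})^{-1/2}$, so (7) implies
$$k\,\mathrm{vol}_k(\Pi_FL)^{1/k}\ge\frac{c\,\mathsf w(\mathcal U)}{\ln^{5/2}(en)}.$$
Let $\rho\to0$ along a subsequence on which $k$ is constant and the frames converge. By continuity of volume, the same bound holds with $\mathcal U-\mathcal U$ in place of $L$. The Rogers–Shephard inequality completes the proof. ∎

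### A.2 Proof of Theorem 7

We use phases of growing length, after any of which the input may stop. Similar stopping arguments appear in Immorlica et al. (2022) and Sarkar and Chakrabartty (2026).

**The class.** Let
$$N=\lfloor T^{a/3}\rfloor,\qquad J=\lfloor\tfrac a3\log_2T\rfloor,\qquad M_j=2^{j+1}\lceil T^{1-a}\rceil.$$
Phase $j\in[J]$ consists of $M_j$ cycles through $N$ slots, with one round per slot. For large $T$, the phases fit within the horizon. Any remaining rounds have zero costs and constraints.

Let $u^{j,i}$ be the indicator of the rounds of slot $i$ in phase $j$. Let $\mathcal U$ be the convex hull of these vectors and $0$. Their supports are disjoint, so (5) with one partition gives $\operatorname{Var}\langle\xi,u^{j,i}\rangle\le2$. Thus $\mathsf w(\mathcal U)\le2\sqrt{\ln(T+1)}$.

**The input.** Every slot is open at the start of each phase. On a round of an open slot in phase $j$, the cost is $f_t(x)=-x$. Independently, with probability $p_j=\ln N/(4M_j)$, the constraint is $g_t(x)=x$ and the slot closes. Otherwise $g_t\equiv0$. Rounds of closed slots have $f_t\equiv g_t\equiv0$. The zero sequence is always feasible, so Assumption 1 holds.

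**Regret forces large actions.** A slot stays open throughout phase $j$ with probability $(1-p_j)^{M_j}\ge N^{-1/2}$. So with probability at least $1/2$, some slot $i$ stays open. In that case $u^{j,i}$ is feasible and has total cost $-M_j$.

Let $Y_j$ be the learner's expected reward $-\sum_tf_t(x_t)$ in phase $j$. Apply the regret guarantee to the input whose functions are zero after phase $j$. This gives
$$Y_1+\dots+Y_j\ge M_j/2-T^{1-a}\ge M_j/4.$$

**Large actions force violation.** Each closing decision is independent of the action on that round, so $\mathbb E\,\mathrm{CCV}=\sum_jp_jY_j$. Set $p_{J+1}=0$ and sum by parts:
$$\mathbb E\,\mathrm{CCV}=\sum_{j=1}^J(p_j-p_{j+1})(Y_1+\dots+Y_j)\ge\sum_{j=1}^J\frac{p_j}2\cdot\frac{M_j}4=\frac{J\ln N}{32}\ge ca^2\ln^2T.$$
Some realization of the input attains this bound. ∎

### A.3 Computing the Noise Distribution

The convexity used here is due to Dadush et al. (2018). Translate so that $0\in\mathcal U$, and write $\omega(A)=\mathsf w_A(\mathcal U)$ for any positive definite $A$.

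By Jensen's inequality, $\mathbb Eh_{\mathcal U}(\xi)$ is nondecreasing in the covariance of $\xi$. Hence
$$\omega\big((A+I)/2\big)\le\omega(A/2)=\sqrt2\,\omega(A).$$
Restricting to $\mathcal A'=\{A\in\mathcal A:A\succeq I/2\}$ therefore loses at most a factor $\sqrt2$.

To see that $\omega$ is convex, write $A_i=V^\top D_iV$ for $i=0,1$, with $D_i$ diagonal. Put $\xi_i=V^{-1}D_i^{-1/2}\gamma$ for a common standard Gaussian $\gamma$. Since $s\mapsto s^{-1/2}$ is convex, the covariance of $(\xi_0+\xi_1)/2$ dominates $((A_0+A_1)/2)^{-1}$. Thus
$$\omega\Big(\frac{A_0+A_1}2\Big)\le\mathbb E\,h_{\mathcal U}\Big(\frac{\xi_0+\xi_1}2\Big)\le\frac{\omega(A_0)+\omega(A_1)}2.$$

Formula (6) also holds with $\mathcal U$ in place of $L$. It gives an unbiased gradient estimate from one oracle call. The second moment of this estimate on $\mathcal A'$ and the diameter of $\mathcal A'$ are polynomial in $n$. Projection onto $\mathcal A'$ is a semidefinite program.

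Projected stochastic gradient descent therefore finds $A\in\mathcal A'$ with $\omega(A)\le\sqrt2\,\mathsf w(\mathcal U)+1$ in $\mathrm{poly}(n,1/\nu)$ steps, with probability at least $1-\nu$. Finally, sample an estimate $\hat\omega\ge0$ that is within $1$ of $\omega(A)$ with probability at least $1-\nu$, and set $W=\hat\omega+1$. Then $\max\{1,\omega(A)\}\le W\le2\mathsf w(\mathcal U)+3$, as required.
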